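# Alternating and Parallel Proximal Gradient Descent-Ascent on Nonconvex Domains: A Metric Characterization of the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the primal step size of parallel and alternating proximal gradient descent-ascent can be for nonconvex-strongly concave minimax problems with a smooth coupling and a lower-semicontinuous primal term $f$. The answer depends on the geometry of the domain of $f$. Let $\chi_C(T)$ be the best constant in the squared triangle inequality for chains of $T$ steps in a set $C$ with at least two points. Let all Lipschitz constants equal $L$, let the dual step be $1/L$, and let $\kappa\ge1$ be the inner condition number. In the worst case over all $f$ whose domain lies in a Cartesian power of $C$, the critical step size is $1/(L\kappa\chi_C(\lceil\kappa\rceil))$, up to absolute constants. Thus, the usual order $\kappa^{-2}$ improves to $\kappa^{-1}$ for binary variables, and every intermediate exponent occurs. When $C$ contains approximate arithmetic progressions of every length, and in particular when $f$ is unrestricted, we find the critical step sizes of both methods exactly. Finally, for large $\kappa$, a scalar example shows that the $\ell_0$ penalty already forces the order $\kappa^{-2}$.

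**Keywords:** nonconvex nonsmooth minimax • proximal gradient descent-ascent • step size • periodic orbits • snowflake sets

## 1. Introduction

Consider the minimax model

$$\min_{u\in\mathbb R^n}\max_{v\in\mathbb R^m}\{K(u,v):=f(u)+c(u,v)-g(v)\},\tag{M}$$

where $c$ is smooth and the inner problem is $\sigma$-strongly concave with condition number $\kappa$. Proximal gradient descent-ascent (PGDA) takes one proximal gradient step in each variable, either in parallel (PPGDA) or alternately (APGDA). Because $v$ only tracks the inner maximizer, the analysis asks $u$ to move slowly. If all Lipschitz constants equal $L$, exact inner maximization would permit a primal step $\alpha$ of order $1/(L\kappa)$. The analyses of Lin et al. [9] and Boţ and Böhm [3], in which $f$ is zero or convex, use the order $1/(L\kappa^2)$.

Whether the extra factor is needed has been studied for smooth problems. Li et al. [8] show that a ratio of order $\kappa$ between the two step sizes is necessary, and that it suffices locally. Ha [7] shows that a ratio of order $\kappa^2$ is necessary when strong concavity is weakened to a Polyak–Łojasiewicz inequality. Tapia-Riera et al. [10] enlarge the known sufficient step sizes in a weakly convex setting.

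Chen et al. [4], for PPGDA, and Cohen and Teboulle [5], for both methods, allow a general lower-semicontinuous (lsc) function $f$. The domain of $f$ may then be discrete or otherwise far from convex. Cohen and Teboulle prove complexity and convergence results under a step size condition that does not involve $f$. Their condition is milder for APGDA, which they read as evidence in favor of alternation.

This paper asks how far that condition can be relaxed. The dual iterate remembers roughly the last $\kappa$ primal iterates, and its lag can push $u$ further in the direction in which it has been moving. This effect accumulates only if the domain allows many short steps in one direction. We measure that property by the least number $\chi_C(T)\ge1$ such that

$$\|x_T-x_0\|^2\le\chi_C(T)\sum_{i=1}^T\|x_i-x_{i-1}\|^2,\qquad\forall x_0,\dots,x_T\in C.\tag{1.1}$$

Our main result (Theorem 2) shows that, for $\kappa\ge1$, the number $\chi_C(\lceil\kappa\rceil)$ determines the critical step size up to absolute constants. The worst case is taken over all problems with $\operatorname{dom}f\subseteq C^N$ for some $N$. With all Lipschitz constants equal to $L$ and dual step $1/L$, the result reads as follows.

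| Set $C$ | $\chi_C(T)$ | Order of the critical step size |
|---|---|---|
| $\{0,1\}$ | $1$ | $1/(L\kappa)$ |
| $\{0,1,\dots,M\}$ | $\min\{T,M\}$ | $1/(L\kappa\min\{\kappa,M\})$ |
| Koch-type curve of dimension $s\in(1,2)$ | $\asymp T^{2/s-1}$ | $1/(L\kappa^{2/s})$ |
| $\mathbb Z$, or a set containing a $C^1$ arc | $T$ | $1/(L\kappa^2)$ |

Thus, on binary problems, replacing the inner maximization by a single step costs only a constant factor in the step size. This matters because, on a discrete domain, the step size determines the optimality condition that the limit satisfies (Remark 2).

In the last row, the critical step is exactly $1/(L(2\kappa^2+\kappa+1))$ for APGDA and $1/(L(2\kappa^2+3\kappa+1))$ for PPGDA. Hence, for the model of [5], alternation does allow a strictly larger step, but the relative gain is at most $1/\kappa$. Section 5 treats the $\ell_0$ penalty, a motivating example in [5].

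**Remark 1 (Comparison with Earlier Work and Scope).** The condition in [5] is not invariant under multiplying $K$ by a constant. After optimizing that constant, it permits steps of about $1/(4L\kappa^2)$ for large $\kappa$. For unrestricted $f$, our contribution is therefore the exact value and its optimality. For restricted domains, the order itself improves. We know of no earlier result that ties the step size of PGDA to the metric geometry of the domain.

The lower bounds in Theorem 2 use indicators of finite subsets of $C^N$, with $N$ depending on the parameters. They make no claim about the indicator of $C^N$ itself, about convex $f$, or about other algorithms.

### 1.1. Notation

All norms are Euclidean, $\partial$ is the limiting subdifferential, and $\delta_X$ is the indicator of $X$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit.

## 2. The Minimax Model and the Critical Step Size

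Set $\phi(u):=\max_v\{c(u,v)-g(v)\}$ and $\Theta:=f+\phi$. Fix positive constants $L_{uu},L_{vv},b,\sigma$.

**Assumption 1 (Model (M)).**

i. *The function $f$ is proper and lsc, $g$ is proper, lsc, and convex, and $\inf\Theta>-\infty$.*

ii. *The function $c$ is $C^1$ and concave in $v$. Each $\nabla_uc(\cdot,v)$ is $L_{uu}$-Lipschitz, each $\nabla_vc(u,\cdot)$ is $L_{vv}$-Lipschitz, and*

$$|c(u,v)-c(u,v')-c(u',v)+c(u',v')|\le b\|u-u'\|\|v-v'\|,\qquad\forall u,u',v,v'.\tag{2.1}$$

iii. *Each function $g-c(u,\cdot)$ is $\sigma$-strongly convex.*

This is the setting of [5]. That paper has two cross-Lipschitz conditions, with constants $L_{uv}$ and $L_{vu}$. Each is equivalent to (2.1) with the corresponding constant, so one may take $b=\min\{L_{uv},L_{vu}\}$. We write

$$\kappa:=\frac{L_{vv}}\sigma,\qquad q:=\frac\kappa{\kappa+1},\qquad\gamma:=\frac{b^2}\sigma,\qquad\tau:=\begin{cases}\kappa&\text{for APGDA},\\ \kappa+1&\text{for PPGDA}.\end{cases}$$

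Let $v^*(u)$ be the inner maximizer. By [5, lemmas 1 and 2, proposition 1], $v^*$ is Lipschitz, and $\nabla\phi(u)=\nabla_uc(u,v^*(u))$ is Lipschitz with constant $L_\phi:=L_{uu}+\gamma$.

**Algorithm 1 (PGDA [5]).** Given $\alpha>0$, $\beta=1/L_{vv}$, and $(u^0,v^0)\in\operatorname{dom}f\times\operatorname{dom}g$, iterate

$$v^{k+1}=\operatorname{prox}_{\beta g}\big(v^k+\beta\nabla_vc(u^k,v^k)\big),\qquad u^{k+1}\in\operatorname{prox}_{\alpha f}\big(u^k-\alpha\nabla_uc(u^k,w^k)\big),$$

where $w^k=v^k$ for PPGDA and $w^k=v^{k+1}$ for APGDA. As in [5], the proximal sets are assumed nonempty.

**Definition 1 (Critical Step Size).** Let $C\subseteq\mathbb R^d$ have at least two points. A *$C$-instance* is a problem satisfying Assumption 1 with $\operatorname{dom}f\subseteq C^N$ for some $N\ge1$. For each of the two methods, $\alpha^*(C)$ is the supremum of all $\bar\alpha$ such that $\|u^{k+1}-u^k\|\to0$ for every $\alpha<\bar\alpha$, every $C$-instance, and every generated sequence.

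The choice $C=\mathbb R$ places no restriction on $f$.

### 2.1. A Metric Invariant of the Domain

**Proposition 1 (Properties of $\chi$).** *The function $\chi_C$ is nondecreasing, $\chi_C(T)\le T$, and $\chi_C(ST)\le\chi_C(S)\chi_C(T)$. If $X\subseteq C^N$, then $\chi_X\le\chi_C$.*

**Proof.** The four claims follow, respectively, by repeating a point, applying the Cauchy–Schwarz inequality, splitting a chain into $S$ blocks of $T$ steps, and summing (1.1) over the $N$ factors. □

Call $C$ *straight* if $\chi_C(T)=T$ for all $T$. We have the identity

$$\sum_{i=1}^T\Big\|x_i-x_{i-1}-\frac{x_T-x_0}T\Big\|^2=\sum_{i=1}^T\|x_i-x_{i-1}\|^2-\frac{\|x_T-x_0\|^2}T.\tag{2.2}$$

Hence, $C$ is straight exactly when it contains approximate arithmetic progressions of every length, with arbitrarily small relative error. This holds for $\mathbb Z$ and for any set containing a regular $C^1$ arc. Closely related conditions characterize the metric spaces that are not snowflakes; see Tyson and Wu [12].

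For $C=\{0,\dots,M\}$, we have

$$|x_T-x_0|^2\le M\sum_i|x_i-x_{i-1}|\le M\sum_i|x_i-x_{i-1}|^2,$$

and unit steps show that $\chi_C(T)=\min\{T,M\}$.

For every $s\in(1,2)$, there is a Koch-type curve $x:[0,1]\to\mathbb R^2$ with $\|x(t)-x(t')\|\asymp|t-t'|^{1/s}$ (Assouad [1]). Its image has $\chi_C(T)\asymp T^{2/s-1}$, with constants depending on the curve. The upper bound is Hölder's inequality, and equally spaced parameters give the lower bound.

## 3. Convergence Analysis with Longer Steps

We measure the dual error by the gap

$$E(u,v):=\phi(u)-c(u,v)+g(v)\ge\frac\sigma2\|v-v^*(u)\|^2,$$

as is common in the smooth case (see, e.g., Yang et al. [14]). By (2.1), for $v,v'\in\operatorname{dom}g$,

$$|E(u,v)-E(u,v')-E(u',v)+E(u',v')|\le b\|u-u'\|\|v-v'\|.\tag{3.1}$$

Along a generated sequence, put

$$d_k:=\|u^{k+1}-u^k\|,\qquad r_k:=\sqrt{2E(u^k,v^k)/\gamma},$$

$$W_k:=E(u^k,v^k)-E(u^k,v^{k+1}),\qquad R_k:=E(u^{k+1},w^k)-E(u^k,w^k).$$

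### 3.1. Three Estimates for a Single Iteration

**Lemma 1 (Variation of the Gap).** *For all $u,u'$ and all $v\in\operatorname{dom}g$,*

$$\sqrt{E(u',v)}\le\sqrt{E(u,v)}+\sqrt{\gamma/2}\,\|u'-u\|.$$

**Proof.** Let $v'=v^*(u')$, $s=\|v'-v^*(u)\|$, and $t=\|u'-u\|$. Since $E(u',v')=0$, inequality (3.1) gives

$$E(u',v)\le E(u,v)-\frac\sigma2s^2+bt\Big(s+\sqrt{2E(u,v)/\sigma}\Big).$$

The maximum of the right-hand side over $s$ is $\big(\sqrt{E(u,v)}+\sqrt{\gamma/2}\,t\big)^2$. □

The next estimate is in the spirit of Taylor et al. [11]. We prove it because only the sum $g-c(u,\cdot)$ is strongly convex here.

**Lemma 2 (Gain of the $v$-Step).** *For every $k$,*

$$W_k\ge\frac{L_{vv}}2\|v^{k+1}-v^k\|^2,\qquad W_k\ge\Big(\frac2\kappa+\frac1{\kappa^2}\Big)E(u^k,v^{k+1}).\tag{3.2}$$

*In particular, $E(u^k,v^{k+1})\le q^2E(u^k,v^k)$.*

**Proof.** Let $z=v^k-v^{k+1}$. The optimality condition of the $v$-step is $L_{vv}z+\nabla_vc(u^k,v^k)\in\partial g(v^{k+1})$. Adding the subgradient inequality for $g$ and the descent lemma for $-c(u^k,\cdot)$ gives the first bound.

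Let $H:=\frac{L_{vv}}2\|\cdot\|^2+c(u^k,\cdot)$. Both $H$ and $\frac{L_{vv}}2\|\cdot\|^2-H$ are convex, so $\nabla H$ is $(1/L_{vv})$-cocoercive. By the optimality condition, $\xi:=\nabla H(v^k)-\nabla H(v^{k+1})$ is a subgradient of $E(u^k,\cdot)$ at $v^{k+1}$. Strong convexity yields

$$W_k\ge\langle\xi,z\rangle+\frac\sigma2\|z\|^2\ge\Big(\frac1{L_{vv}}+\frac\sigma{2L_{vv}^2}\Big)\|\xi\|^2,\qquad\|\xi\|^2\ge2\sigma E(u^k,v^{k+1}).$$

These prove the second bound. The last claim follows because $1+2/\kappa+1/\kappa^2=q^{-2}$. □

**Lemma 3 (Descent and Subgradient Bound for the $u$-Step).** *With $a:=1/\alpha-L_{uu}$,*

$$\Theta(u^{k+1})\le\Theta(u^k)-\frac a2d_k^2+R_k,\tag{3.3}$$

$$\operatorname{dist}(0,\partial\Theta(u^{k+1}))\le(1/\alpha+L_\phi)d_k+\gamma r_k.\tag{3.4}$$

**Proof.** Compare $u^{k+1}$ with $u^k$ in the proximal problem, and apply the descent lemma to $c(\cdot,w^k)$. This gives $K(u^{k+1},w^k)\le K(u^k,w^k)-ad_k^2/2$, which is (3.3) because $K=\Theta-E$.

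Next,

$$(u^k-u^{k+1})/\alpha+\nabla\phi(u^{k+1})-\nabla_uc(u^k,w^k)\in\partial\Theta(u^{k+1}).$$

Since $E(u^k,w^k)\le\gamma r_k^2/2$, we have

$$\|\nabla\phi(u^k)-\nabla_uc(u^k,w^k)\|\le b\|v^*(u^k)-w^k\|\le\gamma r_k,\tag{3.5}$$

and (3.4) follows. □

### 3.2. Two Bounds on the Accumulated Error

By (3.3), convergence depends on comparing $\sum R_k$ with $\sum d_k^2$. Write $V_N:=\sum_{k=0}^{N-1}d_k^2$.

**Lemma 4 (A Bound for Every Domain).** *For every $N\ge0$,*

$$\Big(\sum_{k=0}^Nr_k^2\Big)^{1/2}\le\sqrt{\kappa+1}\,r_0+(\kappa+1)\sqrt{V_N},\tag{3.6}$$

$$\sum_{k=0}^{N-1}R_k\le\frac\gamma2(2\tau+1)V_N+\gamma r_0\sqrt{\tau V_N}.\tag{3.7}$$

**Proof.** Lemmas 1 and 2 give $r_{k+1}\le qr_k+d_k$, so $r_k\le q^kr_0+\sum_{i<k}q^{k-1-i}d_i$. Since $\sum q^{2k}\le\sum q^k=\kappa+1$, Young's convolution inequality proves (3.6).

Let $p:=\tau/(\kappa+1)$, which equals $q$ for APGDA and $1$ for PPGDA. The same lemmas give $R_k\le\frac\gamma2(2pr_kd_k+d_k^2)$. Sum this, and use the Cauchy–Schwarz inequality, (3.6), and $p\sqrt{\kappa+1}\le\sqrt\tau$. □

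To use the geometry of the domain, we compare all the dual steps in a time window with a single primal point. Such frozen reference points appear in the merely concave analyses of [3, 9].

**Lemma 5 (A Bound Depending on the Domain).** *Let $\kappa\ge1$, $T=\lceil2\kappa\rceil$, and $\chi=\chi_{\operatorname{dom}f}(T)$. For both methods and every $N\ge0$,*

$$\sum_{k=0}^{N-1}R_k\le12\gamma\chi V_N+4E(u^0,v^0).$$

**Proof.** Write $E_0:=E(u^0,v^0)$. For this proof only, set $u^k:=u^0$ for $k<0$ and $u^k:=u^N$ for $k>N$, and continue the $v$-steps with these points. Lemma 2 still applies, and it gives $\sum_{k\ge N}W_k=E(u^N,v^N)$. Thus, $\mathcal W:=\sum_{k\ge0}W_k$ is finite, and telescoping gives

$$\sum_{k=0}^{N-1}\big[E(u^{k+1},v^{k+1})-E(u^k,v^{k+1})\big]=\mathcal W-E_0.\tag{3.8}$$

For any $s$ and any $k\ge0$, the first bound in (3.2) implies

$$b\|u^k-u^s\|\|v^{k+1}-v^k\|\le\frac\gamma\kappa\|u^k-u^s\|^2+\frac{W_k}2.$$

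Combining this with (3.1), we obtain

$$W_k\le2\big[E(u^s,v^k)-E(u^s,v^{k+1})\big]+\frac{2\gamma}\kappa\|u^k-u^s\|^2.\tag{3.9}$$

Fix $s\ge-T$, and sum (3.9) over the nonnegative $k$ with $s<k\le s+T$. The first terms on the right telescope. For $s\ge0$, their sum is at most $2E(u^s,v^{s+1})\le\kappa W_s$, by (3.2). For $s<0$, it is at most $2E_0$. For the last terms, use $\|u^k-u^s\|^2\le\chi\sum_{i=s}^{k-1}d_i^2$.

Now sum over $s\ge-T$. Each $W_k$ occurs $T$ times on the left. Each $d_i^2$ occurs for $T(T+1)/2$ pairs $(s,k)$. Therefore,

$$(T-\kappa)\mathcal W\le2TE_0+\frac\gamma\kappa T(T+1)\chi V_N.$$

Since $T-\kappa\ge T/2$ and $T+1\le4\kappa$, we get $\mathcal W\le4E_0+8\gamma\chi V_N$. For APGDA, the result follows from (3.8).

For PPGDA, (3.1) shows that $R_k$ exceeds the $k$th term of (3.8) by at most

$$bd_k\|v^{k+1}-v^k\|\le W_k/4+2\gamma d_k^2.$$

Hence, $\sum_{k<N}R_k\le\frac54\mathcal W-E_0+2\gamma V_N\le4E_0+12\gamma\chi V_N$. □

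### 3.3. Convergence and Complexity for PPGDA and APGDA

We use the following result of Cohen and Teboulle [5, theorem 1].¹ Let $\Psi$ be proper, lsc, and semialgebraic, let $\{x^k\}\subseteq\operatorname{dom}\Psi$ be bounded, and let $\nu_k\ge0$. Suppose that, for some $c_1,c_2>0$ and all $k$, the following hold.

- **Condition 1.** $c_1(\|x^{k+1}-x^k\|^2+\nu_k^2)\le\Psi(x^k)+\frac12\nu_k^2-\Psi(x^{k+1})-\frac12\nu_{k+1}^2$.
- **Condition 2.** $\operatorname{dist}(0,\partial\Psi(x^{k+1}))\le c_2(\|x^{k+1}-x^k\|+\nu_k)$.
- **Condition 3.** $\limsup\Psi(x^k)\le\Psi(\bar x)$ along every subsequence that converges to a point $\bar x$.

Then $\{x^k\}$ has finite length and converges to a critical point of $\Psi$.

Lemma 5 controls only sums of errors, whereas Condition 1 concerns a single iteration. We bridge this by letting $\nu_k$ depend on the future of the sequence, following the notion of available storage of Willems [13].

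**Theorem 1 (Convergence with Longer Steps).** *Let Assumption 1 hold. Let $A=2\tau+1$, or let $\kappa\ge1$ and $A=24\chi_{\operatorname{dom}f}(\lceil2\kappa\rceil)$. If $1/\alpha>L_{uu}+A\gamma$, then every generated sequence has the following properties.*

i. *The three sequences $\|u^{k+1}-u^k\|$, $\operatorname{dist}(0,\partial\Theta(u^k))$, and $\|v^k-v^*(u^k)\|$, $k\ge1$, are square summable. In particular, all three are at most $\epsilon$ for some $k=O(\epsilon^{-2})$.*

ii. *Every cluster point $\bar u$ of $\{u^k\}$ satisfies $\bar u\in\operatorname{prox}_{\alpha f}(\bar u-\alpha\nabla\phi(\bar u))$, and hence $0\in\partial\Theta(\bar u)$.*

iii. *If $\{u^k\}$ is bounded and $f,c,g$ are semialgebraic, then $\{u^k\}$ has finite length, and $(u^k,v^k)$ converges to a point $(\bar u,v^*(\bar u))$.*

**Proof.** Choose $a'$ with $A\gamma<a'<a$. Lemmas 4 and 5 apply from any starting index. Use (3.7) with Young's inequality, or Lemma 5, and add a small multiple of the square of (3.6). This gives $\eta,M>0$ such that

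$$J_{ij}:=\sum_{k=i}^{j-1}\Big(R_k-\frac{a'}2d_k^2\Big)+\eta\sum_{k=i}^jr_k^2\le Mr_i^2,\qquad\forall j\ge i\ge0.$$

Define $\nu_i\ge0$ by $\nu_i^2/2:=\sup_{j\ge i}J_{ij}$. Then $\eta r_i^2\le\nu_i^2/2\le Mr_i^2$. Restricting the supremum to $j\ge i+1$ yields

$$\frac{\nu_i^2}2\ge R_i-\frac{a'}2d_i^2+\eta r_i^2+\frac{\nu_{i+1}^2}2.$$

Together with (3.3), this gives

$$\frac{a-a'}2d_i^2+\frac\eta{2M}\nu_i^2\le\Theta(u^i)+\frac{\nu_i^2}2-\Theta(u^{i+1})-\frac{\nu_{i+1}^2}2,$$

which is Condition 1 for $\Theta$. Condition 2 follows from (3.4). Summing the last display shows that $d_k$ and $r_k$ are square summable, and item i follows.

Let $u^k\to\bar u$ along a subsequence. Along it, $u^{k-1}\to\bar u$, and $\nabla_uc(u^{k-1},w^{k-1})\to\nabla\phi(\bar u)$ by (3.5). The definition of the $u$-step then gives

$$\limsup f(u^k)\le f(u)+\langle\nabla\phi(\bar u),u-\bar u\rangle+\frac1{2\alpha}\|u-\bar u\|^2,\qquad\forall u.$$

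Lower semicontinuity proves item ii, and the choice $u=\bar u$ proves Condition 3. Finally, $\Theta$ is semialgebraic when the data are. Item iii follows from the cited theorem, item i, and the continuity of $v^*$. □

**Remark 2 (Step Size and Quality of the Limit).** Item ii is a stationarity condition of the type studied by Beck and Eldar [2]. Since $\phi$ is $L_{uu}$-weakly convex, it implies

$$\Theta(u)\ge\Theta(\bar u)-\tfrac12(1/\alpha+L_{uu})\|u-\bar u\|^2,\qquad\forall u.$$

On a discrete domain, every feasible point is critical, so item ii is the informative conclusion. For binary variables and $\kappa\ge1$, it holds as soon as $1/\alpha>L_{uu}+24\gamma$.

**Remark 3 (An Explicit Complexity Bound).** Let $\bar L=L_{uu}+(2\tau+1)\gamma$, $\alpha=1/(2\bar L)$, and $\Delta=\Theta(u^0)-\inf\Theta+E(u^0,v^0)$. The last term of (3.7) is at most $\bar LV_N/4+E(u^0,v^0)$, so (3.3) gives $V_N\le4\Delta/\bar L$. Then (3.4) and (3.6) yield

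$$\min_{1\le k\le N}\operatorname{dist}(0,\partial\Theta(u^k))^2\le(8+\sqrt2)^2\,\bar L\Delta/N.$$

## 4. Matching Lower Bounds

We say that $\alpha$ *fails on $C$* if there are a $C$-instance and a starting point with the following properties:

- $f$ is the indicator of a finite set, $c$ is a convex-concave quadratic, $g=\frac\sigma2\|\cdot\|^2$, and $m\le2$.
- Every sequence generated from that point is bounded, and $\|u^{k+1}-u^k\|\not\to0$.

### 4.1. From Loops to Periodic Orbits

The construction stacks all the phases of a loop into one vector. Cyclic symmetrization and cycles on roots of unity were used by Goujaud et al. [6] for the heavy-ball method.

Let $(x_l)_{l\in\mathbb Z}$ be a $P$-periodic sequence in $\mathbb R^d$, with $P\ge3$. Let $\theta=2\pi/P$, and let $\zeta\in\mathbb R^d$ be a unit vector. Define

$$U_j:=(x_j,\dots,x_{j+P-1}),\qquad D(j):=\|U_j-U_0\|^2,\qquad Bu:=\sqrt{\frac2P}\sum_{l=0}^{P-1}\langle\zeta,u_l\rangle e^{-\mathrm il\theta}.$$

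The real linear map $B:(\mathbb R^d)^P\to\mathbb C$ has norm one, and $BU_j=e^{\mathrm ij\theta}BU_0$. All the $U_j$ have the same norm, and $\|U_{k+j}-U_k\|^2=D(j)$.

The dual response to this rotation is described by

$$G:=\frac{1-q}{1-qe^{-\mathrm i\theta}}=\frac{e^{\mathrm i\theta/2}}{\cos(\theta/2)+\mathrm i(2\kappa+1)\sin(\theta/2)}.$$

Thus, $G=|G|e^{\mathrm i(\theta/2-\psi_0)}$, where

$$\psi_0:=\arctan\big((2\kappa+1)\tan(\theta/2)\big),\qquad|G|\sin(\theta/2)=\frac{\sin\psi_0}{2\kappa+1}.\tag{4.1}$$

Put $\psi:=\psi_0$ for APGDA and $\psi:=\psi_0+\theta$ for PPGDA, and define the $P$-periodic function

$$S(j):=4|BU_0|^2|G|\,\sin\frac{j\theta}2\,\sin\Big(\psi+\frac{(j-1)\theta}2\Big).\tag{4.2}$$

**Lemma 6 (A Criterion for Periodic Orbits).** *Suppose that all the $x_l$ lie in $C$ and that $D(j)>0$ for $j\not\equiv0\pmod P$. Suppose also that $\Lambda:=S(1)/D(1)>0$ and*

$$S(j)/D(j)<\Lambda,\qquad\forall j\not\equiv0,1\pmod P.\tag{4.3}$$

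*Then every $\alpha$ with $1/\alpha<L_{uu}+\Lambda\gamma$ fails on $C$.*

**Proof.** Choose $\Lambda'\in(0,\Lambda)$ that exceeds all the ratios in (4.3) and satisfies $1/\alpha<L_{uu}+\Lambda'\gamma$. Define $\mu\in(0,1)$ by $1/\alpha=\mu(L_{uu}+\Lambda'\gamma)$, and take

$$f=\delta_{\{U_0,\dots,U_{P-1}\}},\qquad c(u,v)=\frac{\mu L_{uu}}2\|u\|^2+\sqrt\mu\,b\langle Bu,v\rangle,\qquad g(v)=\frac\sigma2\|v\|^2.$$

This is a $C$-instance. Its $v$-step is $v^{k+1}=qv^k+(1-q)(\sqrt\mu\,b/\sigma)Bu^k$. We claim that

$$u^k=U_k,\qquad v^k=(\sqrt\mu\,b/\sigma)\,G\,BU_{k-1}$$

for all $k$, provided that this holds for $k=0$.

Assume that it holds for $k$. The formula for $v^{k+1}$ follows from $qGe^{-\mathrm i\theta}+1-q=G$. Since $\langle U_k,U_{k+j}-U_k\rangle=-D(j)/2$, the objective of the $u$-step at $U_{k+j}$ is

$$\begin{aligned}\langle\nabla_uc(U_k,w^k),U_{k+j}-U_k\rangle+\frac{D(j)}{2\alpha}&=\frac12\Big(\frac1\alpha-\mu L_{uu}\Big)D(j)+\mu\gamma|BU_0|^2|G|\operatorname{Re}\big[e^{\mathrm i(\psi-\theta/2)}(e^{\mathrm ij\theta}-1)\big]\\&=\frac{\mu\gamma}2\big(\Lambda'D(j)-S(j)\big).\end{aligned}$$

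This is negative for $j\equiv1$, zero for $j\equiv0$, and positive otherwise. Thus, $U_{k+1}$ is the unique minimizer. □

### 4.2. Straight Sets

**Lemma 7 (Failure on a Straight Set).** *If $C$ is straight, then every $\alpha$ with $1/\alpha<L_{uu}+(2\tau+1)\gamma$ fails on $C$.*

**Proof.** First consider the loop $x_l=\zeta\cos(l\theta)$ in $\mathbb R^d$. It has $|BU_0|^2=P/2$ and $D(j)=2P\sin^2(j\theta/2)$. With $\varphi:=\psi-\theta/2$,

$$S(j)/D(j)=|G|\big(\cos\varphi+\sin\varphi\cot(j\theta/2)\big),\qquad1\le j\le P-1.$$

As $P\to\infty$, we have $|G|\to1$ and $\varphi/\theta\to\tau$. Hence, for large $P$, the ratio is strictly decreasing in $j$, and its value $\Lambda$ at $j=1$ tends to $2\tau+1$. Fix $P$ for which the inequalities required in Lemma 6 hold, including $1/\alpha<L_{uu}+\Lambda\gamma$.

These finitely many strict inequalities persist under small perturbations of the loop. They are also invariant under translations and dilations, and under orthogonal maps applied to both the loop and $\zeta$. By (2.2), a suitable similar copy of $C$ comes as close as we wish to every point of the segment $[-\zeta,\zeta]$. Therefore, $C$ contains a loop to which Lemma 6 applies. □

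### 4.3. Arbitrary Sets

For a general set, we start from a chain that nearly attains (1.1). The difficulty is that the proximal step minimizes globally and may skip ahead along the chain. We first prune the chain so that every shortcut is costly.

**Lemma 8 (Failure on an Arbitrary Set).** *Let $C$ have at least two points, and let $X:=\chi_C(\lceil\kappa\rceil)$. For both methods, every $\alpha$ with $1/\alpha<L_{uu}+\gamma X/50$ fails on $C$.*

**Proof.** Suppose first that $X\le50$, so that $1/\alpha<L_{uu}+\gamma$. After a translation, $C$ contains two points $\pm h\zeta$, with $h>0$ and $\|\zeta\|=1$. Take

$$f=\delta_{\{\pm h\zeta\}},\qquad c(u,v)=\frac{L_{uu}}2\|u\|^2+b\langle\zeta,u\rangle v,\qquad g(v)=\frac\sigma2v^2.$$

All generated sequences are bounded. If $u^k$ were eventually equal to $\bar u$, then $\nabla_uc(u^k,w^k)$ would tend to $(L_{uu}+\gamma)\bar u$. The objective of the $u$-step at $-\bar u$, minus its value at $\bar u$, would tend to $2h^2(1/\alpha-L_{uu}-\gamma)<0$. This is impossible, so $\alpha$ fails.

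Now let $X>50$. Then $\kappa>50$, and $T:=\lfloor\kappa/3\rfloor$ satisfies

$$T\ge16,\qquad\lceil\kappa\rceil\le4T,\qquad6T\le2\kappa+1\le7T.$$

*Step 1: Pruning a chain.* By Proposition 1, $\chi_C(T)\ge X/4$. Hence, $C$ contains a chain of $T$ steps whose sum of squared steps $Q_0>0$ and diameter $\rho$ satisfy $\rho^2\ge0.22XQ_0$. Fix two points of this chain at distance $\rho$. Among the subsequences $y_0,\dots,y_t$ joining them, choose one that minimizes

$$Q+tQ_0/T,\qquad\text{where }Q:=\sum_{l=1}^t\|y_l-y_{l-1}\|^2.$$

Comparison with the unpruned subsequence gives $Q\le2Q_0$. Therefore,

$$t\le T,\qquad\rho^2\ge0.11XQ\ge5Q.\tag{4.4}$$

Deleting the points between $y_i$ and $y_j$ cannot decrease the minimized quantity. Thus,

$$\|y_j-y_i\|^2\ge\sum_{l=i+1}^j\|y_l-y_{l-1}\|^2+(j-i-1)\frac Q{2T},\qquad0\le i<j\le t.\tag{4.5}$$

Let $P=8T$, so that $\theta=\pi/(4T)$, and let $\zeta=(y_t-y_0)/\rho$. The loop traverses the chain, rests, returns, and rests again:

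$$x_l:=y_{\min\{l,t\}},\qquad x_{4T+l}:=y_{\max\{t-l,0\}},\qquad0\le l\le4T.$$

*Step 2: Lower bounds on $D$.* We have $D(j)=\sum_{l=0}^{P-1}\|x_{l+j}-x_l\|^2=D(-j)$ and $D(1)=2Q$.

Let $1\le j\le2(t-1)$. A window of $j$ consecutive steps meets at most one of the two traversals. Each step lies in $j$ windows. Each of the $t-1$ pairs of consecutive steps of a traversal lies in $j-1$ windows. Summing (4.5) over the windows gives

$$\frac{D(j)}{D(1)}\ge j+\frac{(j-1)(t-1)}{2T}\ge j\Big(1+\frac{j-1}{4T}\Big).\tag{4.6}$$

Let $2t-1\le j\le4T$. For each traversal, $j-t+1\ge j/2$ windows contain all of its steps and no step of the other traversal. Hence, $D(j)\ge j\rho^2$, and (4.4) gives

$$D(j)/D(1)\ge2j.\tag{4.7}$$

*Step 3: Upper bounds on $S$.* By (4.1), $\tan\psi_0\ge(2\kappa+1)\theta/2\ge3\pi/4>\sqrt3$. Thus, $\pi/3\le\psi_0\le\psi\le2\pi/3$. By (4.2), $S(j)=s_jS(1)$, where

$$s_j:=\frac{\sin(j\theta/2)}{\sin(\theta/2)}\cdot\frac{\sin(\psi+(j-1)\theta/2)}{\sin\psi}.$$

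For $2\le j\le4T$, the bounds $\sin\psi\ge\sqrt3/2$ and $|\cot\psi|\le1/\sqrt3$ give

$$s_j\le j\min\Big\{\frac2{\sqrt3},\ 1+\frac{(j-1)\pi}{8\sqrt3\,T}\Big\}<\frac{D(j)}{D(1)}.$$

The strict inequality follows from (4.6), (4.7), and $\pi/(8\sqrt3)<1/4$.

For $1\le j\le4T-1$, the angle $(j+1)\theta/2-\psi$ lies in $[-2\pi/3,\pi/6]$. Therefore,

$$s_{-j}=\frac{\sin(j\theta/2)}{\sin(\theta/2)}\cdot\frac{\sin((j+1)\theta/2-\psi)}{\sin\psi}\le\frac j{\sqrt3}<\frac{D(-j)}{D(1)}.$$

These cases cover all residues other than $0$ and $1$. Thus, (4.3) holds once $S(1)>0$.

*Step 4: The value of $\Lambda$.* Put $p_l:=\langle\zeta,x_l-y_0\rangle-\rho/2$. Each $x_l$ is within distance $\rho$ of both $y_0$ and $y_t$, so $|p_l|\le\rho/2$. Since $\sum_{l=1}^Pe^{-\mathrm il\theta}=0$,

$$\sqrt{P/2}\,|BU_0|=\Big|\sum_{l=1}^Pp_le^{-\mathrm il\theta}\Big|\ge\sum_{l=1}^Pp_l\sin\big((l-t/2)\theta\big).$$

For $t\le l\le4T$, we have $p_l=\rho/2$, and the corresponding sines sum to

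$$\frac{\sin((4T-t+1)\theta/2)}{\sin(\theta/2)}\ge\frac{8T}\pi\sin\frac{3\pi}8>2.35T.$$

For $1\le l<t$, each sine has absolute value at most $\sin(\pi/8)<0.39$. The same estimates hold in the second half of the period, where the resting value of $p_l$ and the sines both change sign. Hence, the full sum is at least $1.9\rho T$, and $|BU_0|^2\ge0.9\rho^2T$. By (4.1), (4.2), and (4.4),

$$\Lambda=\frac{4|BU_0|^2\sin\psi_0\sin\psi}{2Q(2\kappa+1)}\ge\frac{2.7\rho^2}{14Q}>\frac X{50}.$$

Lemma 6 completes the proof. □

### 4.4. The Critical Step Size for PPGDA and APGDA

**Theorem 2 (Metric Characterization of the Step Size).** *Let $C\subseteq\mathbb R^d$ have at least two points.*

i. *For both methods and every $\kappa\ge1$,*

$$L_{uu}+\frac1{50}\,\frac{b^2}\sigma\,\chi_C(\lceil\kappa\rceil)\ \le\ \frac1{\alpha^*(C)}\ \le\ L_{uu}+48\,\frac{b^2}\sigma\,\chi_C(\lceil\kappa\rceil).$$

ii. *If $C$ is straight, and in particular if $C=\mathbb R$, then for every $\kappa>0$,*

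$$\frac1{\alpha^*(C)}=\begin{cases}L_{uu}+(2\kappa+1)\,b^2/\sigma&\text{for APGDA},\\ L_{uu}+(2\kappa+3)\,b^2/\sigma&\text{for PPGDA}.\end{cases}$$

iii. *If $C$ is not straight, then there are $M_C<\infty$ and $\eta_C<1$, depending only on $C$, such that $1/\alpha^*(C)\le L_{uu}+M_C\kappa^{\eta_C}b^2/\sigma$ for both methods and every $\kappa\ge1$.*

**Proof.** For a $C$-instance, Proposition 1 gives $\chi_{\operatorname{dom}f}(\lceil2\kappa\rceil)\le2\chi_C(\lceil\kappa\rceil)$. Item i follows from Theorem 1 and Lemma 8. Item ii follows from Theorem 1 and Lemma 7.

If $C$ is not straight, then $\chi_C(T_0)=T_0^\eta$ for some $T_0\ge2$ and $\eta\in[0,1)$. Rounding $T$ up to a power of $T_0$ and applying Proposition 1 gives $\chi_C(T)\le(T_0T)^\eta$. Item iii now follows from item i. □

We have not optimized the constants in item i, and we do not decide what happens at $\alpha=\alpha^*(C)$.

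**Remark 4 (The Dual Step Size).** All our counterexamples are affine in $v$. They therefore apply to any dual step $\beta>0$, with $\kappa$ replaced by $1/(\beta\sigma)$. The failure does not come from overestimating $L_{vv}$. Adding an uncoupled dual coordinate $v_0$, started at zero, and the term $-L_{vv}v_0^2/2$ to $c$ makes that constant exact without changing the orbit.

## 5. A Lower Bound for the $\ell_0$ Penalty

In Section 4, the function $f$ was designed to produce a cycle. We end by showing that the order in Theorem 2(ii) is already forced by the $\ell_0$ penalty in one variable.

**Theorem 3 (Nonconvergence with Hard Thresholding).** *Let $\kappa\ge36$, $\lambda>0$, and $1/\alpha\le(\kappa+1)\gamma/36$. There is an instance satisfying Assumption 1 with $n=m=1$, $f=\lambda\|\cdot\|_0$, biaffine $c$, and $g=\frac\sigma2(\cdot)^2$ that has the following property. For both methods, every sequence generated from $u^0=0$ is bounded, and each of the relations $u^k=0$ and $|u^k|\ge\sqrt{2\alpha\lambda}$ holds infinitely often.*

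**Proof.** Put $\delta:=1-q\le1/37$, $h:=\sqrt{2\alpha\lambda}$, and $b':=\sqrt{36\delta\sigma/\alpha}\le b$. Take $c(u,v)=b'uv-2hu/\alpha$. Then $\Theta$ is coercive, and Assumption 1 holds.

In the variables $x_k:=u^k/h$ and $z_k:=2-\alpha b'v^k/h$, and with $\bar x:=1/(18\delta)$, the iteration is

$$z_{k+1}=qz_k-36\delta^2(x_k-\bar x),\qquad x_{k+1}\in\begin{cases}\mathcal H(x_k+z_{k+1})&\text{for APGDA},\\ \mathcal H(x_k+z_k)&\text{for PPGDA}.\end{cases}$$

Here, $\mathcal H(y)$ is $y$ for $|y|>1$, zero for $|y|<1$, and either value for $|y|=1$.

If $\mathcal H$ is replaced by the identity, the recursion is linear in $(x_k-\bar x,z_k)$. Its characteristic polynomial is $(\mu-1)(\mu-q)+36\delta^2\mu$ for APGDA and $(\mu-1)(\mu-q)+36\delta^2$ for PPGDA. In both cases, the roots are nonreal. Let $\mu=|\mu|e^{\mathrm i\theta}$ be the root with $\theta\in(0,\pi)$. Evaluating the polynomial at $0$ and $1$ gives

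$$q\le|\mu|^2<1,\qquad|1-\mu|=6\delta.$$

It follows that $\theta<0.2$. Also, $36\delta^2\le(1-|\mu|)^2+\theta^2\le\delta^2+\theta^2$, so $\theta\ge5.9\delta$. The linear recursion is stable and $|\mathcal H(y)-y|\le1$, so all generated sequences are bounded.

If $x_k=0$ for all large $k$, then $z_k\to2$, which contradicts the definition of $\mathcal H$. Thus, $|x_k|\ge1$ infinitely often.

Suppose that there is a last index $k_0$ with $x_{k_0}=0$. From that index on, the linear recursion holds. Hence, for some $Z\in\mathbb C$,

$$x_{k_0+t}=\bar x+\operatorname{Re}(Z\mu^t)\quad(t\ge0),\qquad|x_{k_0+t}|\ge1\quad(t\ge1).$$

We have $|x_{k_0+t+1}-x_{k_0+t}|\le M_t:=6\delta|Z||\mu|^t$. In particular, $M_0\ge1$. Let $t_1$ be the first $t\ge1$ with $M_t<2$; then $M_{t_1}\ge|\mu|$. From time $t_1$ on, the steps are too short to cross the interval $(-1,1)$. Since the limit $\bar x$ is positive, $x_{k_0+t}>0$ for all $t\ge t_1$.

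However, some integer $t\in[t_1,t_1+2\pi/\theta]$ satisfies $\cos(t\theta+\arg Z)\le-\cos(\theta/2)\le-0.99$. For this $t$, Bernoulli's inequality gives

$$M_t\ge q^{1/2+\pi/\theta}\ge1-\frac\delta2-\frac\pi{5.9}>0.45.$$

Therefore,

$$x_{k_0+t}\le\frac1{18\delta}-\frac{0.99\cdot0.45}{6\delta}<0,$$

a contradiction. □

## Endnote

¹ The proof in [5] bounds a subgradient of $\Psi(x)+\nu^2/2$ at $(x^k,\nu_{k-1})$ and then uses it at $(x^k,\nu_k)$. The statement is unaffected. With $z_k^2:=\|x^{k+1}-x^k\|^2+\nu_k^2$, there is a subgradient at $(x^k,\nu_k)$ of norm at most $\sqrt2c_2z_{k-1}+z_k$. The same Kurdyka–Łojasiewicz argument then gives $z_k^2\le(z_{k-1}+z_k)\varepsilon_k$ for large $k$, with $\varepsilon_k\ge0$ summable. Hence, $z_k\le(z_{k-1}+z_k)/4+\varepsilon_k$, and $\sum z_k<\infty$.
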